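# A bicriteria approximation algorithm for *k*-median with two-dimensional priorities

Claude

*Autonomous unpublished manuscript*

Dear editor,

In clustering with priorities, introduced by Ravi and Sinha [1], a facility serves the clients whose priority does not exceed its own. Zhang, Feng, Xu and Wang [2] gave a $(6.6743+\epsilon)$-approximation for the $k$-median version, $k$-MP. Their rounding merges several facilities into one that has the highest of their priorities, so it depends on the priorities lying on a single scale. A client may have two requirements, however, such as bandwidth and reliability. The best facility for one need not be the best for the other, and a facility that excels at both may be far more expensive. We ask what remains of the constant-factor guarantee when a priority has two coordinates.

Filtering followed by greedy set cover [3] handles arbitrary compatibilities, but loses a logarithmic factor in both the opening cost and the number of facilities. Constant factors are known for related models, including ordered service installation costs [4], two priorities on one scale with separate budgets [5], and facility leasing in which each client appears at a single instant [6]. We know of no such result for the following problem, which we call $k$-M2P.

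**Definition 1** ($k$-median with two-dimensional priorities)**.** We are given a set $\mathcal D$ of $n\ge1$ clients and a set $\mathcal F$ of sites in a metric space with distance $c$, an explicitly listed set $\mathcal P\subset\mathbb R^2$ of priorities, a cost $f(p)>0$ for each $p\in\mathcal P$, a demand $g(j)\in\mathbb R^2$ for each $j\in\mathcal D$, and an integer $k\ge1$. We say that $p$ *dominates* $g$, written $p\ge g$, if $p_1\ge g_1$ and $p_2\ge g_2$. A solution is a set $S\subseteq\mathcal F\times\mathcal P$ of facilities, and its cost is
$$\sum_{(i,p)\in S}f(p)+\sum_{j\in\mathcal D}\min\{c(j,i):(i,p)\in S,\ p\ge g(j)\}.$$
Two facilities at the same site count as two. OPT is the least cost of a solution with $|S|\le k$, and is assumed finite.

Priorities of the form $(\ell,\ell)$ give $k$-MP. Priorities $(\ell,-\ell)$ with demands $(s,-t)$ give *windows*, where a client accepts exactly the levels $s\le\ell\le t$.

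We show that a constant factor survives if the number of facilities may grow by a constant factor, and that such growth is necessary.

**Theorem 1.** For every fixed $\epsilon\in(0,1]$, there is a randomized algorithm for $k$-M2P that opens at most $(5+\epsilon)k$ facilities and has cost at most $C_\epsilon\,\mathrm{OPT}$, where $C_\epsilon$ depends only on $\epsilon$. Its expected running time is polynomial.

**Theorem 2.** There is a constant $\delta>0$ such that, for every fixed $\epsilon\in(0,1)$, it is NP-hard to find a solution with at most $(1+\delta)k$ facilities and cost at most $n^{1-\epsilon}\,\mathrm{OPT}$. This holds on the real line, with $\mathcal P=\{1,\dots,L\}^2$ and $f$ monotone. On the other hand, a solution with at most $k$ facilities and cost at most $3n\,\mathrm{OPT}$ can always be found in polynomial time (see Appendix C for the proof).

Without the bound $k$, we can also let the costs depend on the site.

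**Theorem 3.** Suppose that the number of facilities is unrestricted and that opening $(i,p)$ costs $a(i)f(p)$, for given $a(i)\ge0$. Then there is a randomized constant-factor approximation algorithm with polynomial expected running time.

Reading levels as times, Theorem 3 covers offline facility location with deadlines and arbitrary site costs. The best earlier ratio we know for that problem is the logarithmic one given by the online algorithm of Azar and Touitou [7]. For windows on a line with equal costs, filtering leads to rectangle piercing, for which constant-factor results were recently announced [8, 9]. We do not use those results.

*Our algorithm.* We start from the relaxation of [2], with the order replaced by domination:
$$\min\ \sum_{i,j}c(j,i)x_{ij}+\sum_{i,p}f(p)y_{ip}\qquad\text{(LP1)}$$
$$\text{s.t.}\quad \sum_i x_{ij}=1\ \ \forall j,\qquad x_{ij}\le\sum_{p\ge g(j)}y_{ip}\ \ \forall i,j,\qquad \sum_{i,p}y_{ip}\le k,\qquad x,y\ge0 .$$
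Let $(x,y)$ be an optimal solution with $y\le1$, and let $V$ be its value, so $0<V\le\mathrm{OPT}$. Put $C_j=\sum_i c(j,i)x_{ij}$. As in [3], Markov's inequality gives, for every client $j$ and every $\gamma\in(0,1)$,
$$\sum_{i:\,c(j,i)\le C_j/\gamma}\ \sum_{p\ge g(j)}y_{ip}\ \ge\ 1-\gamma. \tag{1}$$

We represent fractional facilities by a multiset $Z$ of pairs from $\mathcal F\times\mathcal P$, called *tokens*, with $m$ tokens standing for one facility. A *request* is a pair $u=(v,g)$ with $v\in\mathcal D\cup\mathcal F$ and $g\in\mathbb R^2$. In particular, clients and facilities can be viewed as requests.

Let $r_\ell(u,Z)$ be the $\ell$-th smallest distance from $v$ to a token of $Z$ whose priority dominates $g$. It is $\infty$ if there are fewer than $\ell$ such tokens, and $r_0(u,Z)=0$. For a solution $S$, the connection cost of $u$ is $d(u,S)=r_1(u,S)$. Given site weights $a(i)\ge0$, we write $a(Z)=\sum_{(i,p)\in Z}a(i)$. Both lemmas below run in time polynomial in $m$, $|Z|$ and the size of the instance.

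We first treat an *antichain*, that is, a set of pairwise incomparable priorities.

**Lemma 1.** Fix $\epsilon\in(0,1]$. Let $m\ge4$ be an integer, and suppose that the priorities in $Z$ belong to an antichain $Q\subseteq\mathcal P$. We can draw a set $S\subseteq\mathcal F\times Q$ such that
$$\mathbb E[a(S)]\le(5+\epsilon)\frac{a(Z)}m,\qquad \mathbb E[d(u,S)^2]\le K(\epsilon)^2\,r_m(u,Z)^2\quad\text{for every request }u,$$
where $K(\epsilon)\ge1$ depends only on $\epsilon$ (see Appendix A for the proof).

In an antichain, each request accepts an interval of priorities. Random sampling serves a request when the number of acceptable tokens grows quickly with the distance. For the remaining requests we shrink the intervals, from large distances to small ones, until nearby intervals are nested or disjoint. One facility can then serve a whole nested chain, taking its site from one end of the chain and its priority from the other.

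The second lemma removes the antichain assumption.

**Lemma 2.** Let $m\ge4$ be a power of two. Let $w(i,p)=a(i)b(p)$ with $b(p)>0$, and extend $w$ additively to multisets. For any $Z$, we can draw a set $S\subseteq\mathcal F\times\mathcal P$ such that
$$\mathbb E[w(S)]\le1412\,\frac{w(Z)}m,\qquad \mathbb E[d(u,S)]\le6K(1)\,r_m(u,Z)\quad\text{for every request }u$$
(see Appendix B for the proof).

Here we group the priorities by cost in powers of two, as in [1]. If the expensive tokens of a request mostly dominate the cheaper priorities that it accepts, it is served by repeatedly sampling the tokens that are not yet dominated nearby. Otherwise, many of its tokens can be traded for acceptable tokens in a single cheaper antichain, where Lemma 1 applies.

We now prove Theorem 1. Let $\gamma=\epsilon/12000$ and $\theta=V/(\gamma^2k)$, and let $m$ be the least power of two with $m\ge|\mathcal F||\mathcal P|/\gamma$. Call $p$ *cheap* if $f(p)\le\theta$, and *expensive* otherwise. We form two multisets.

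- For each site $i$ and cheap $p$, put into $Z_1$ exactly $\lceil my_{ip}/(1-2\gamma)\rceil$ copies of $(i,p')$, where $p'\ge p$ is a maximal cheap priority.
- For each site $i$ and expensive $p$, put into $Z_2$ exactly $\lfloor 2my_{ip}/\gamma\rfloor$ copies of $(i,p)$.

Consider a client $j$. If the expensive priorities contribute at least $\gamma$ to the sum in (1), they yield at least $2m-|\mathcal F||\mathcal P|\ge m$ tokens, so $r_m(j,Z_2)\le C_j/\gamma$. Otherwise the cheap priorities contribute at least $1-2\gamma$, so $r_m(j,Z_1)\le C_j/\gamma$.

Apply Lemma 1 to $Z_1$ with $a\equiv1$ and parameter $\gamma$. The resulting set $S_1$ satisfies
$$\mathbb E|S_1|\le(5+\gamma)\Big(\frac{k}{1-2\gamma}+\gamma\Big)\le(5+17\gamma)k,$$
and its expected opening cost is at most $6k\theta=6V/\gamma^2$.

Apply Lemma 2 to $Z_2$ with $a\equiv1$ and $b=f+\theta$. Since $b\le2f$ on expensive priorities, we have $w(Z_2)/m\le4V/\gamma$. The resulting set $S_2$ therefore has expected opening cost at most $5648V/\gamma$, and
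$$\mathbb E|S_2|\le \frac{5648V}{\gamma\theta}=5648\gamma k.$$

Hence $S=S_1\cup S_2$ has expected size at most $(5+\epsilon/2)k$. Each client has expected connection cost at most $\max\{K(\gamma),6K(1)\}\,C_j/\gamma$, so the expected total cost is at most $C'V$ for some $C'$ depending only on $\epsilon$.

By Markov's inequality, $|S|>(5+\epsilon)k$ has probability at most $1-\epsilon/12$, and the cost exceeds $24C'V/\epsilon$ with probability at most $\epsilon/24$. We repeat until neither event occurs, which takes at most $24/\epsilon$ trials in expectation. This proves Theorem 1.

For Theorem 3, remove the constraint involving $k$ from LP1 and use the costs $a(i)f(p)$. Let $m$ be the least power of two with $m\ge\max\{4,|\mathcal F||\mathcal P|\}$, and let $Z$ contain $\lfloor4my_{ip}\rfloor$ copies of each pair $(i,p)$. Inequality (1) with $\gamma=1/2$ gives $r_m(j,Z)\le2C_j$. Lemma 2 with $b=f$ then yields expected cost $O(V)$, and we repeat until the cost is at most twice this bound.

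Both algorithms compare their cost with the LP value. In that form, the guarantee cannot extend to four coordinates.

**Proposition 1.** For priorities in $\mathbb R^4$, there are instances with one site and $f\equiv1$ in which LP1 has value at most $k$, while every solution of finite cost opens $\Omega(k\log k)$ facilities (see Appendix D for the proof).

We have not optimized $C_\epsilon$, which is large. The least sufficient factor on $k$, which lies between $1+\delta$ and $5$ unless NP has randomized polynomial-time algorithms, remains open. So does the case of three coordinates.

## Appendix A. Proof of Lemma 1

Step 1 is a region-growing argument in the manner of [10]. The order in Step 3 is a metric version of the crossing order on rectangles [11, 12].

Number the tokens by nondecreasing first coordinate of their priority. Their second coordinates are then nonincreasing, so the tokens that dominate a given $g$ form an interval $I$ of positions. We may thus describe a request by a pair $(v,I)$, and there are polynomially many such pairs. Set
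$$\eta=\epsilon/100,\qquad e=2\eta m,\qquad q=(m-2e)/5 .$$
Note that $2q\ge1$ and $q-e=(1-14\eta)m/5>0$.

A *box* $A=(v_A,\rho_A,I_A)$ consists of a point, a radius that is an integer power of 6, and an interval of positions. A token in $I_A$ is *inner* for $A$ if its distance from $v_A$ is at most $\rho_A$. It is a *fringe* token if that distance lies in $(\rho_A,6\rho_A]$. The *load* of $A$ is the total number of its inner and fringe tokens.

**Step 1. Boxes with few fringe tokens.** Consider a request $u=(v,I)$ with $r=r_m(u,Z)<\infty$. If $r>0$, let $\rho_0$ be the power of 6 in $[r,6r)$. If $r=0$, choose a power $\rho_0$ of 6 such that $7\rho_0$ is smaller than every positive distance.

Let $N_t$ be the number of tokens of $I$ within $6^t\rho_0$ of $v$, and let $s\ge0$ be the least index with $N_{s+1}\le(1+\eta)N_s$. Then
$$N_t\ge(1+\eta)^t m\qquad(0\le t\le s). \tag{2}$$
Cut $I$ into $\lfloor N_s/m\rfloor\ge N_s/(2m)$ intervals, each containing at least $m$ tokens within $6^s\rho_0$ of $v$. At most $\eta N_s$ tokens of $I$ have distance in $(6^s\rho_0,6^{s+1}\rho_0]$, so one of these intervals, say $I'$, contains at most $e$ of them. We call $(v,6^s\rho_0,I')$ the *target* of $u$. It has at least $m$ inner tokens and at most $e$ fringe tokens.

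**Step 2. Aligning the intervals.** Two boxes $A,B$ with $\rho_A\ge\rho_B$ *conflict* if $c(v_A,v_B)\le2\rho_A+3\rho_B$. We process the targets in order of nonincreasing radius and build a family of boxes, called *cells*, with two invariants.

- **(I1)** Each cell has load in $[q,2q]$ and has at most $e$ fringe tokens.
- **(I2)** Let $A,B$ be distinct conflicting cells. If $\rho_A=\rho_B$, then $I_A\cap I_B=\emptyset$. If $\rho_A>\rho_B$, then $I_A\subseteq I_B$ or $I_A\cap I_B=\emptyset$.

Let $X=(v,\rho,I)$ be the current target. Among the existing cells that conflict with $X$, call those of radius $\rho$ *equal* and the others *larger*. If the interval of some equal cell is contained in $I$, we do nothing. Otherwise we create a cell, using the following four facts.

(a) *The interval of an equal cell $A$ contains at most $2q$ inner tokens of $X$.* These tokens are within $5\rho+\rho$ of $v_A$, so (I1) applies.

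(b) *The interval of a larger cell $C$ contains at most $2q$ inner or fringe tokens of $X$.* These tokens are within $2\rho_C+9\rho\le6\rho_C$ of $v_C$.

(c) *Any two larger cells conflict.* If $\rho_C\ge\rho_{C'}\ge6\rho$, then
$$c(v_C,v_{C'})\le2\rho_C+2\rho_{C'}+6\rho\le2\rho_C+3\rho_{C'}.$$

(d) *If a larger cell $C$ does not conflict with some equal cell, then $I_C$ contains at most $e$ inner tokens of $X$.* In this case $c(v,v_C)>2\rho_C+3\rho-5\rho\ge\rho_C+\rho$. Together with the distance bound in (b), this shows that these tokens are fringe tokens of $C$.

By (c) and (I2), the intervals of the larger cells are pairwise nested or disjoint. The maximal ones, together with all remaining single positions, partition the positions into *blocks*. By (b) and $2q\ge1$, each block contains at most $2q$ inner or fringe tokens of $X$.

Consider the block containing the first position of $I$, and the intervals of all equal cells containing that position. Let $E$ be one of these intervals that extends farthest to the right, and let $H$ be the block containing the last position of $E$. Delete from $I$ all positions up to the end of $H$.

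The deleted positions in $E$ include at most $2q$ inner tokens of $X$. Suppose that $H$ extends beyond $E$. Then $E=I_A$ for an equal cell $A$, and $H=I_C$ for a larger cell $C$. Since $I_C$ meets $I_A$ without being contained in it, (I2) shows that $A$ and $C$ do not conflict. By (d), $H$ contains at most $e$ inner tokens of $X$. Thus at most $2q+e$ inner tokens are deleted in either case.

Make the symmetric deletion at the right end of $I$. The remaining interval $I^\circ$ is a union of whole blocks and contains at least $m-2(2q+e)=q$ inner tokens of $X$. It is also disjoint from the interval of every equal cell. Indeed, such an interval is not contained in $I$, so if it meets $I$, it contains an endpoint of $I$.

If some block in $I^\circ$ contains at least $q$ inner or fringe tokens of $X$, let $J$ be that block. Otherwise, let $J$ be the shortest initial run of blocks of $I^\circ$ that contains at least $q$ such tokens. In both cases $(v,\rho,J)$ has load in $[q,2q]$, and we add it as a cell. It has at most $e$ fringe tokens because $J\subseteq I$, so (I1) holds. Since $J$ is a union of blocks and avoids the intervals of the equal cells, (I2) holds as well.

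At the end, every target $(v,\rho,I)$ has a cell $A$ with
$$\rho_A=\rho,\qquad c(v,v_A)\le5\rho,\qquad I_A\subseteq I. \tag{3}$$

**Step 3. Serving the cells.** Write $A\prec B$ if
$$\rho_A<\rho_B,\qquad I_A\supseteq I_B,\qquad c(v_A,v_B)\le2(\rho_B-\rho_A).$$
This relation is transitive. Suppose that distinct cells $A,B$ with $\rho_A\le\rho_B$ share an inner token. Then they conflict and their intervals meet, so (I2) gives $\rho_B\ge6\rho_A$ and $I_B\subseteq I_A$. Moreover, $c(v_A,v_B)\le\rho_A+\rho_B\le2(\rho_B-\rho_A)$. Hence $A\prec B$, and the cells for which a given token is inner form a chain.

Build an acyclic network on the cells, with an arc from $A$ to $B$ whenever $A\prec B$. Add an arc from a source to each cell $A$, whose cost is the least weight $a(i)$ of an inner token of $A$, and an arc from each cell to a sink. All arcs not leaving the source have cost zero. Require at least one unit of flow through every cell.

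For each token whose chain is nonempty, send $1/(q-e)$ units along that chain. By (I1), each cell has at least $q-e$ inner tokens, so this flow is feasible. Its cost is at most $a(Z)/(q-e)$. By the integrality of minimum-cost flow, we can find in polynomial time a family of chains that covers all cells and costs no more.

For each of these chains $A_1\prec\dots\prec A_\ell$, open a facility $(i,p)$. Here $i$ is the site of a lightest inner token of $A_1$, and $p$ is the priority of any token in $I_{A_\ell}$. For every cell $B$ of the chain, $p$ is the priority of a token in $I_B$, and
$$c(v_B,i)\le2(\rho_B-\rho_{A_1})+\rho_{A_1}\le2\rho_B .$$
By (3), a request whose target has radius $\rho$ is now served within distance $7\rho$.

**Step 4. Sampling.** In addition, open each token independently with probability $\eta/m$. The set $S$ of all opened facilities satisfies
$$\mathbb E[a(S)]\le\Big(\frac5{1-14\eta}+\eta\Big)\frac{a(Z)}m\le(5+\epsilon)\frac{a(Z)}m .$$
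Return to the request $u$ of Step 1. For every $t\ge0$,
$$\Pr[d(u,S)>7\cdot6^t\rho_0]\le\exp(-\eta(1+\eta)^t).$$
For $t<s$ this follows from (2), and for $t\ge s$ the probability is zero by Step 3.

If $r=0$, then $s=0$, and the choice of $\rho_0$ gives $d(u,S)=0$. If $r>0$, then $7\rho_0<42r$, so
$$\mathbb E[d(u,S)^2]\le(42r)^2\Big(1+\sum_{t\ge0}36^{t+1}\exp(-\eta(1+\eta)^t)\Big).$$
The series converges and depends only on $\epsilon$, which proves the lemma. ∎

## Appendix B. Proof of Lemma 2

The *class* of a priority $p$, and of any pair $(i,p)$, is $\lceil\log_2b(p)\rceil$. For each class $h$ that occurs in $\mathcal P$, let $Q_h$ be the antichain of maximal elements among the priorities of class at most $h$. Order $Q_h$ by increasing first coordinate.

A token $(i,p)$ of class at least $h$ has up to two *shadows* in $Q_h$. They are $(i,p')$ and $(i,p'')$, where $p'$ is the first element of $Q_h$ with $p'_1>p_1$, and $p''$ is the last element with $p''_2>p_2$. A shadow is omitted if the corresponding element does not exist.

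Let $Z^h$ be the multiset of all shadows in $Q_h$. For a token $(i,p)$, the sum of $2^h$ over the classes $h$ up to its own is less than $4b(p)$. Hence
$$\sum_h2^h a(Z^h)\le8w(Z). \tag{4}$$

**Claim B1.** Let $(i,p)$ be a token of class at least $h$, and let $\pi\in Q_h$. If $p\ge g$ and $\pi\ge g$, but $p$ does not dominate $\pi$, then a shadow of $(i,p)$ in $Q_h$ dominates $g$.

*Proof.* Suppose that $\pi_1>p_1$. Then $p'$ exists and comes no later than $\pi$. Thus $p'_1>p_1\ge g_1$ and $p'_2\ge\pi_2\ge g_2$. The case $\pi_2>p_2$ is symmetric, using $p''$. ∎

Write $m=2^{T+1}$, and put
$$m_t=(1-2^{-t})m,\qquad K=K(1),\qquad K_t=3^tK,\qquad B_t=16\cdot4^t .$$
Start with $S_0=\emptyset$ and perform rounds $t=0,\dots,T-1$. A pair $z\in\mathcal F\times\mathcal P$, viewed as a request, is *active* in round $t$ if
$$d(z,S_t)>K_t\,r_{m_t}(z,Z).$$
In particular, all pairs are active in round 0. The set $S_{t+1}$ consists of $S_t$ and the facilities opened by the following two operations, which use fresh randomness.

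1. Open each active token of $Z$ independently with probability $\min\{1,B_t/m\}$.
2. For each class $h$, apply Lemma 1 with $\epsilon=1$ to the multiset consisting of $B_t$ copies of each active member of $Z^h$.

We output $S=S_T$. Since $B_t\le B_{T-1}=m^2$, the running time is polynomial.

**Claim B2.** For every request $u$ and every $0\le t\le T$,
$$\Pr[d(u,S_t)>K_t\,r_{m_t}(u,Z)]\le9^{-t}.$$
Moreover, $\Pr[d(u,S_T)>K_\ell\,r_{m_T}(u,Z)]\le9^{-\ell}$ for every $\ell\ge T$.

*Proof.* We may assume that $t\ge1$ and that $r=r_{m_t}(u,Z)$ is finite. Let $u=(v,g)$. Choose $m_t$ tokens that dominate $g$ and lie within $r$ of $v$, and list them in order of nonincreasing class.

For $0\le s<t$, let $\mu_s=(m_s+m_{s+1})/2$, which is a positive integer. Let $h_s$ be the class of the $\mu_s$-th listed token. Call $s$ *good* if every $\pi\in Q_{h_s}$ with $\pi\ge g$ is dominated by at least $m_s$ listed tokens. This property does not depend on the random choices, and $0$ is good because $m_0=0$.

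Suppose that $s$ is good. Consider a pair $z=(i,p)$ of class at most $h_s$, with $p\ge g$ and $c(v,i)\le r$. Some element of $Q_{h_s}$ dominates $p$, so at least $m_s$ listed tokens dominate $p$. They lie within $2r$ of $i$, which gives $r_{m_s}(z,Z)\le2r$. If $z$ is inactive in round $s$, then
$$d(u,S_s)\le r+d(z,S_s)\le(1+2K_s)r\le K_tr .$$
Thus, for every good $s$ and every outcome of $S_s$,
$$\text{either }d(u,S_s)\le K_tr,\text{ or all such pairs }z\text{ are active in round }s. \tag{5}$$

*Case 1: $t-1$ is good.* Condition on $S_{t-1}$. By (5), we may assume that all listed tokens after position $\mu_{t-1}$ are active in round $t-1$. There are $m_t-\mu_{t-1}=2^{-t-1}m$ of them, and opening any one serves $u$ within distance $r$. The probability that operation 1 opens none is at most
$$\exp(-2^{-t-1}B_{t-1})=\exp(-2^{t+1})\le9^{-t}.$$
If $t=T$, this probability is zero because $B_{T-1}\ge m$. Both assertions follow.

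*Case 2: $t-1$ is not good.* Then some $s\le t-2$ is good while $s+1$ is not. Put $h=h_{s+1}\le h_s$. There is a priority $\pi\in Q_h$ with $\pi\ge g$ that is dominated by fewer than $m_{s+1}$ listed tokens. The first $\mu_{s+1}$ listed tokens all have class at least $h$, and more than
$$\mu_{s+1}-m_{s+1}=2^{-s-3}m$$
of them fail to dominate $\pi$. By Claim B1, each of these contributes a member of $Z^h$ that dominates $g$ and lies within $r$ of $v$.

Condition on $S_s$. These shadows have class at most $h_s$, so by (5) we may assume that they are all active in round $s$. Since $B_s\ge2^{s+3}$, operation 2 receives at least $m$ copies of them. Lemma 1 bounds the conditional expectation of $d(u,S_{s+1})^2$ by $K^2r^2$. By Markov's inequality, the conditional probability that $d(u,S_{s+1})>K_\ell r$ is at most $9^{-\ell}$ for every $\ell\ge t$. Both assertions follow again. ∎

By Claim B2, each pair is active in round $t$ with probability at most $9^{-t}$. Operation 1 in that round therefore has expected weight at most $B_t9^{-t}w(Z)/m$. Every priority in $Q_h$ has $b(p)\le2^h$, so by Lemma 1 and (4), operation 2 has expected weight at most
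$$\sum_h2^h\cdot6\,B_t9^{-t}\frac{a(Z^h)}m\le48\,B_t9^{-t}\frac{w(Z)}m .$$
Summing over the rounds gives
$$\mathbb E[w(S)]\le49\cdot16\cdot\frac95\cdot\frac{w(Z)}m\le1412\,\frac{w(Z)}m .$$

Finally, let $u$ be a request with $r=r_m(u,Z)<\infty$. Since $r_{m_t}(u,Z)\le r$ and $S_t\subseteq S$ for $t\le T$, the two assertions of Claim B2 give $\Pr[d(u,S)>3^\ell Kr]\le9^{-\ell}$ for all $\ell\ge0$. Hence
$$\mathbb E[d(u,S)]\le Kr\Big(1+\sum_{\ell\ge0}3^{\ell+1}9^{-\ell}\Big)\le6Kr. \qquad ∎$$

## Appendix C. Proof of Theorem 2

**Hardness.** We use Petrank's gap theorem for three-dimensional matching with bounded occurrences [13]. It provides constants $\beta<1$ and $\Delta$ with the following property. Given a family $\mathcal T$ of triples from $\{1,\dots,3\nu\}$, with each element in at most $\Delta$ triples, it is NP-hard to distinguish between two cases:

- $\mathcal T$ contains $\nu$ pairwise disjoint triples;
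- every pairwise disjoint subfamily of $\mathcal T$ has at most $\beta\nu$ triples.

Set
$$k=2|\mathcal T|+\nu\le(2\Delta+1)\nu,\qquad \delta=\frac{1-\beta}{4(2\Delta+1)},\qquad U=k+3\nu|\mathcal T| ,$$
and let $M$ be a polynomially bounded integer greater than $(4U^2)^{1/\epsilon}$.

Let $L=9\nu+1$ and $\mathcal P=\{1,\dots,L\}^2$. Put $f(p)=1$ if $p_1+p_2\le L$, and $f(p)=M$ otherwise. *Level* $\ell$ means the priority $(\ell,L-\ell)$, and *window* $[s,t]$ means the demand $(s,L-t)$. A level serves a window exactly when it lies in that window.

Create one site for each triple, at the points $1,\dots,|\mathcal T|$ of the line. At the site of the triple $x<y<z$, place $M$ clients for each of the four windows
$$[3x,\,3x+1],\qquad[3x+1,\,3y],\qquad[3y,\,3z-1],\qquad[3z-1,\,3z].$$
For each element $x$, place one client with window $[3x,3x]$ at the point 0. Then $n\le4MU$, so $n^{1-\epsilon}U<M$.

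Suppose that there are $\nu$ disjoint triples. Open the levels $3x,3y,3z$ at the site of each of them, and the levels $3x+1,3z-1$ at the site of every other triple. This uses $k$ facilities. Only the clients at 0 pay a positive distance, so $\mathrm{OPT}\le U$.

Now suppose that at most $\beta\nu$ triples are pairwise disjoint, and consider a solution of cost less than $M$. It uses only priorities of cost 1. We may raise each of them to a level, retaining any duplicates. The four windows of each site must be served at that site, since otherwise $M$ clients pay at least 1 each. The first and fourth windows are disjoint, so each site has $2+e$ facilities for some $e\ge0$.

Say that a site *covers* an element $x'$ if level $3x'$ is open there. Every element must be covered. For the site of $x<y<z$ there are three possibilities.

- If $e=0$, its levels must be $3x+1$ and $3z-1$, so it covers no element.
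- If $e=1$ and it covers three elements, all its levels are multiples of 3. The first and fourth windows force $3x$ and $3z$, and the other two then force $3y$. We call such a site *exceptional*.
- In every other case it covers at most $2e$ elements, because $2+e\le2e$ for $e\ge2$.

Take a maximal disjoint family among the triples of the exceptional sites. It has at most $\beta\nu$ members, and every other exceptional triple has at most two elements outside their union. If $E$ is the sum of $e$ over all sites, it follows that $3\nu\le2E+\beta\nu$. The number of facilities is therefore
$$2|\mathcal T|+E\ \ge\ k+\frac{(1-\beta)\nu}2\ >\ (1+\delta)k .$$
An algorithm with the stated guarantees would thus return a solution of cost less than $M$ in the first case, and could not do so in the second.

**The $3n$-approximation.** Enumerate the largest opening cost $\varphi$ and the largest connection distance $R$ of an optimal solution, and consider the correct choice. Let $Q$ be the antichain of maximal priorities among those of cost at most $\varphi$, ordered by first coordinate. Each client $j$ accepts a nonempty interval $W_j$ of $Q$.

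Repeatedly select an unmarked client $j$ whose interval ends first, and let $p$ be the last element of $W_j$. Open priority $p$ at a site within $R$ of $j$. Mark every client $j'$ with $c(j,j')\le2R$ and $p\in W_{j'}$.

Two selected clients cannot share a facility in the optimal solution. If they did, they would be within $2R$ of each other and their intervals would meet, so the first would have marked the second. We therefore open at most $\min\{k,n\}$ facilities. The total cost is at most $n\varphi+3nR\le3n\,\mathrm{OPT}$, since $\varphi+R\le\mathrm{OPT}$. We return the cheapest solution with at most $k$ facilities found during the enumeration. ∎

## Appendix D. Proof of Proposition 1

For every sufficiently large $k$, Pach and Tardos [14, Theorem 2 and its proof] construct a finite set $X$ in the positive orthant of $\mathbb R^4$ with the following property. Call a box $[0,v_1]\times\dots\times[0,v_4]$ *heavy* if it contains at least $|X|/k$ points of $X$. Then every subset of $X$ that meets all heavy boxes has size $\Omega(k\log k)$.

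Take one site, $\mathcal P=-X$ and $f\equiv1$. For each distinct intersection of $X$ with a heavy box, place at the site a client with demand $-v$, where $v$ is the upper corner of one such box. Opening every priority to the extent $k/|X|$ gives a feasible solution to LP1 of value $k$. An integral solution of finite cost corresponds to a subset of $X$ that meets every heavy box, so it opens $\Omega(k\log k)$ facilities. ∎
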